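\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathbb{D}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Generalization Estimate for\\
Physics Informed Neural Networks in Radiative Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mishra and Molinaro bounded the $L^2$ error of a physics informed neural network (PINN) for the radiative transfer equation by its training and quadrature errors. We give a shorter proof. The error equation is multiplied by the error times an explicit function of time, and is integrated once. Neither Gr\"onwall's inequality nor an estimate at intermediate times is needed, and the stability constant is smaller. The steady estimate, which had a proof of its own, is the limit of the same inequality as the speed of light tends to infinity.
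\end{abstract}

\section{Introduction}
Radiation in a medium that absorbs, emits and scatters it, such as a stellar atmosphere or biological tissue, is modelled by the \emph{radiative transfer equation}
\begin{equation}\label{eq:rte}
\begin{aligned}
Lu&:=\frac1c u_t+\omega\cdot\nabla_xu+(k+\sigma)u-\sigma Ku=f,\\
Ku&:=\frac1{s_d}\int_{S\times\Lambda}\Phi(\omega,\omega',\nu,\nu')\,u(t,x,\omega',\nu')\,d\omega'd\nu'.
\end{aligned}
\end{equation}
The intensity $u$ depends on time $t\in(0,T)$, position $x\in D\subset\R^d$, direction $\omega\in S=\mathbb S^{d-1}$ and frequency $\nu\in\Lambda$. Here $c$ is the speed of light and $s_d=|S|$. The medium is described by the absorption coefficient $k(x,\nu)$, the scattering coefficient $\sigma(x,\nu)$, the scattering kernel $\Phi$ and the source $f$.

In three space dimensions $u$ has seven arguments, which makes grids expensive. Mishra and Molinaro \cite{MM} therefore approximate it by a \emph{physics informed neural network}, that is, a network trained to make the residuals of the equation and of the data small at finitely many points. Their main theoretical result \cite[Lemma A.1]{MM} bounds the $L^2$ error of the network by these training errors and by terms that decay with the number of quadrature points.

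The substance of that result is a stability estimate for $L$, which is restated in the survey \cite[Theorem 5.5]{DM}. Its proof \cite[(A.7)--(A.12)]{MM} has four stages. Green's formula gives a differential inequality for the energy. This is integrated up to an intermediate time. Gr\"onwall's inequality is applied to the result. Finally, the intermediate time is integrated out. Later analyses of network approximations to time-dependent transport, such as \cite{CLM,BCW}, also combine an energy estimate with Gr\"onwall's inequality.

The constant obtained in \cite{MM} blows up as $c\to\infty$, so the steady problem needs a second argument \cite[Lemma B.1]{MM}. Other residual bounds for steady transport are given in \cite{LWX,Dang} and, without scattering, in \cite{PR}. Steady a priori bounds that allow vanishing absorption are proved in \cite{ES}.

We use an idea from the variational theory of transport equations. Multiplying by a weight that is monotone along characteristics produces the space-time $L^2$ norm directly. This is the mechanism behind the curved Poincar\'e inequality of Azerad and Pousin \cite{AP} and its kinetic version by Azerad and Brull \cite{AB}; see also \cite[Proposition 2.2]{BSU}. The scattering term is bounded by the classical argument of Schur's test, which we write out. Neither device is new. Our contribution is to fit the weight to the collision terms of \eqref{eq:rte}, with the following consequences.
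\begin{itemize}
\item The four stages are replaced by one local inequality and one integration. The integration uses only the fundamental theorem of calculus on straight lines, so it applies to weak solutions as they stand.
\item The stability constant is smaller than in \cite{MM}, and the argument covers symmetric kernels of any sign and normalization.
\item The same inequality gives the time-dependent and the steady estimate.
\end{itemize}
Section~\ref{sec:2} describes the setting and states the estimate, and Section~\ref{sec:3} discusses the argument. The whole proof is in Appendix~\ref{app:A}. Appendix~\ref{app:B} deduces the steady case. Appendix~\ref{app:C} gives examples concerning the hypotheses and constants printed in \cite{MM}.

\section{Physics informed neural networks for \eqref{eq:rte}}\label{sec:2}

\subsection{The model}\label{sec:21}
As in \cite{MM}, we take $D=(0,1)^d$ and $\Lambda=[0,1]$. Let $n$ be the outer normal of $D$. The interior, the temporal boundary and the spatial inflow boundary are
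\begin{gather*}
X_{int}=\dom=(0,T)\times D\times S\times\Lambda,\qquad
X_{tb}=\{0\}\times D\times S\times\Lambda,\\
X_{sb}=\{(t,x,\omega,\nu)\in(0,T)\times\partial D\times S\times\Lambda:\ \omega\cdot n(x)<0\}.
\end{gather*}
For $a\in\{int,tb,sb\}$, we write $\|\cdot\|_a$ for the norm of $L^2(X_a)$. We impose
\begin{equation}\label{eq:data}
u=u_0\ \text{ on }X_{tb},\qquad u=u_b\ \text{ on }X_{sb}.
\end{equation}
Throughout, $f,u_0,u_b$ are square integrable and $0\le k,\sigma\in L^\infty(D\times\Lambda)$. The kernel is of class $C^\ell$, $\ell\ge1$, and is symmetric: $\Phi(\omega,\omega',\nu,\nu')=\Phi(\omega',\omega,\nu',\nu)$. Put
\begin{equation}\label{eq:beta}
\Psi(\omega,\nu)=\int_{S\times\Lambda}\Phi\,d\omega'd\nu',\qquad
\beta=\frac{\|\sigma\|_\infty}{s_d}\,\sup_{\omega,\nu}\int_{S\times\Lambda}|\Phi|\,d\omega'd\nu'.
\end{equation}
In the model of \cite[Section 1]{MM}, the kernel is normalized by $\Psi\equiv1$.

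A \emph{ray} is the part of a line $t\mapsto(t,y+ct\omega,\omega,\nu)$, $y\in\R^d$, that lies in $\dom$. It is a segment, because $D$ is convex. Set
\[
\frac{dv}{dt}=v_t+c\,\omega\cdot\nabla_xv,\qquad
\mathcal W=\Big\{v\in L^2(\dom):\ \frac{dv}{dt}\in L^2(\dom)\Big\}.
\]
In the coordinates $(t,y,\omega,\nu)$, the operator $d/dt$ is a partial derivative. Hence every $v\in\mathcal W$ is absolutely continuous on almost every ray. Its traces on $X_{tb}$ and $X_{sb}$ are its values at the points where the rays enter $\dom$.

A \emph{weak solution} is a function $u\in L^2(\dom)$ that satisfies \eqref{eq:rte} in distributions, and therefore lies in $\mathcal W$, and whose traces satisfy \eqref{eq:data}. This is the usual notion; see \cite[Chapter XXI]{DL}.

\subsection{Neural networks and residuals}
Let $u^*$ be the trained network. We use only that $u^*\in C^\ell(\overline\dom)$, so the architecture and the optimizer play no role. During training, $K$ is replaced by a Gauss rule with $N_S$ nodes $(\omega_i,\nu_i)$ and weights $w_i^S$,
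\[
K_Sv=\frac1{s_d}\sum_{i=1}^{N_S}w_i^S\,\Phi(\omega,\omega_i,\nu,\nu_i)\,v(t,x,\omega_i,\nu_i).
\]
The residuals on the three sets $X_a$ are
\begin{equation}\label{eq:res}
\begin{gathered}
\res_{int}=\frac1c\frac{du^*}{dt}+(k+\sigma)u^*-\sigma K_Su^*-f,\\
\res_{tb}=u^*-u_0,\qquad \res_{sb}=u^*-u_b.
\end{gathered}
\end{equation}

\subsection{Quadrature rules and training points}
We use the same two facts about quadrature as \cite{MM}.

\subsubsection{Sobol points}
Each $X_a$ is parametrized by a unit cube of dimension $m_a$, where $m_{int}=2d+1$ and $m_{tb}=m_{sb}=2d$. Let $g_a$ be $\res_a^2$ written as a function on that cube, with any Jacobian included, so that $\int g_a=\|\res_a\|_a^2$. The training points $z^a_j$ are the first $N_a\ge2$ points of a Sobol sequence. The \emph{training errors} and the Hardy--Krause variations are
\[
\er_T^a=\Big(\frac1{N_a}\sum_{j=1}^{N_a}g_a(z_j^a)\Big)^{1/2},\qquad V_a=V_{HK}(g_a).
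\]
The Koksma--Hlawka inequality says that the integral of a function over the cube and its mean over a finite point set differ by at most its Hardy--Krause variation times the star discrepancy of the set \cite[Theorem 2.11]{N}. For our points the discrepancy is at most $B(\log N_a)^{m_a}/N_a$, where $B$ depends only on the Sobol sequences used \cite[Chapter 4]{N}. Thus
\begin{equation}\label{eq:KH}
\|\res_a\|_a^2\le Q_a:=(\er_T^a)^2+BV_a\frac{(\log N_a)^{m_a}}{N_a}.
\end{equation}
The bounded variation hypotheses in \cite{MM} serve to make the $V_a$ finite. We need not impose them, since the estimates below are trivial if some $V_a$ is infinite.

\subsubsection{The Gauss rule}
The rule is assumed to have order $s=s(\ell)$. This means that its error on any $g\in C^\ell(S\times\Lambda)$ is at most $A\|g\|_{C^\ell}N_S^{-s}$, with $A$ independent of $g$ and $N_S$. We scale the $C^\ell$ norm to be submultiplicative. Taking $g=\Phi u^*$ as a function of $(\omega',\nu')$, we see that $E:=(K_S-K)u^*$ satisfies
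\begin{equation}\label{eq:G}
\|E\|_{int}^2\le MN_S^{-2s},\qquad
M=|\dom|\,\big(A\|\Phi\|_{C^\ell}\|u^*\|_{C^\ell}/s_d\big)^2.
\end{equation}

\subsection{Estimates on the generalization error}
The \emph{generalization error} is $\er_G=\|u^*-u\|_{int}$. Part (ii) of the next theorem is the estimate of \cite[Lemma A.1]{MM}. Part (i) is the stronger form that the proof gives.

\begin{theorem}\label{thm}
In the setting above, let $u$ be a weak solution of \eqref{eq:rte}, \eqref{eq:data}.

\noindent{\rm(i)} With $C_0=\int_0^Te^{c(1+2\beta)t}\,dt$,
\begin{equation}\label{eq:main}
(\er_G)^2\le C_0\big(Q_{tb}+cQ_{sb}+cQ_{int}+c\|\sigma\|_\infty MN_S^{-2s}\big).
\end{equation}
{\rm(ii)} Suppose that $\Phi\ge0$ and $\Psi\equiv1$ or, more generally, that $s_d\beta\le\|\sigma\|_\infty+\|\Psi\|_\infty$. Then
\begin{equation}\label{eq:MM}
\begin{aligned}
(\er_G)^2\le{}&C\big((\er_T^{tb})^2+c(\er_T^{sb})^2+c(\er_T^{int})^2\big)\\
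&+CC^*\Big(\frac{(\log N_{tb})^{2d}}{N_{tb}}+c\frac{(\log N_{sb})^{2d}}{N_{sb}}
+c\frac{(\log N_{int})^{2d+1}}{N_{int}}+cN_S^{-2s}\Big),
\end{aligned}
\end{equation}
where
\begin{gather*}
C=T+c\hat CT^2e^{c\hat CT},\qquad
\hat C=2+\frac{2(\|\sigma\|_\infty+\|\Psi\|_\infty)}{s_d},\\
C^*=\max\{BV_{tb},BV_{sb},BV_{int},\overline C\},\qquad
\overline C=\frac{s_dM}{2\min\{1,cT\}}.
\end{gather*}
\end{theorem}

\begin{remark}\label{rem:print}
The constants $C$ and $\hat C$ are exactly those of \cite{MM}. Our statement differs from the printed one in three details.
\begin{enumerate}
\item The bound on the scattering term in \cite{MM} tacitly uses $\Phi\ge0$. The sum $\|\sigma\|_\infty+\|\Psi\|_\infty$ in that bound also relies on the normalization, which is not repeated in the lemma. If either condition is simply dropped, \eqref{eq:MM} can fail (Appendix~\ref{app:C}), while \eqref{eq:main} remains true.
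\item The discrepancy constant $B$ is suppressed in \cite{MM}.
\item For $cT\ge1$, and in particular in the units $c=T=1$ suggested in \cite{MM}, the constant $\overline C$ depends only on $|\dom|$, $\|\Phi\|_{C^\ell}$ and $\|u^*\|_{C^\ell}$ once $d$ and the rule are fixed, as stated there. For small $cT$, some dependence on $c$ or $\sigma$ is unavoidable (Appendix~\ref{app:C}). It comes from the factor $\sigma$ in front of the quadrature error, which is missing in \cite[(A.6)]{MM}.
\end{enumerate}
\end{remark}

\begin{remark}
Under the hypothesis of (ii), $C_0\le e^{c\hat CT}/(c\hat C)\le C/(c\hat CT)^2$. So for large $c\hat CT$, the bound \eqref{eq:main} improves the coefficient of the training errors by a factor of at least $(c\hat CT)^2$.
\end{remark}

\section{Discussion}\label{sec:3}
The generalization error is a space-time norm, so there is no need to control the error at each time first. For free transport, the derivative of $(T-t)v^2$ along a ray contains the term $-v^2$, and this is the quantity to be estimated. Collisions and residuals add a term of the form $c\mu v^2$ to the bound for the derivative of $v^2$. We therefore replace $T-t$ by the solution of
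\[
w'+c\mu w=-1,\qquad w(T)=0.
\]
The added term then cancels, the unknown appears on only one side of the inequality, and the stability constant is $w(0)$. This is still an energy method: the equation for $w$ is adjoint to the one that underlies Gr\"onwall's inequality.

The argument does not depend on the sign of $\mu$, whereas the integral form of Gr\"onwall's inequality needs a nonnegative coefficient. We can thus keep the damping $k+\sigma$, which the time-dependent proof in \cite{MM} discards. When damping dominates scattering, $\mu$ can be taken negative and $c\,w(0)$ stays bounded as $c\to\infty$. This removes the obstacle noted in \cite[Remark 2.4]{MM}, and with it the need for a separate steady energy estimate.

\appendix
\section{Proof of the estimate for the radiative transfer equation \eqref{eq:rte}}\label{app:A}

\begin{lemma}\label{lem}
Let $\mu\in\R$, and let $\eps=\eps(x,\nu)$ be measurable with
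\begin{equation}\label{eq:mu}
0<\eps\le\mu+2(k+\sigma-\beta)\quad\text{almost everywhere}.
\end{equation}
Then every $v\in\mathcal W$ satisfies
\begin{equation}\label{eq:stab}
\|v\|_{int}^2\le\Big(\int_0^Te^{c\mu t}dt\Big)
\Big(\|v\|_{tb}^2+c\|v\|_{sb}^2+c\|\eps^{-1/2}Lv\|_{int}^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $w(t)=\int_0^{T-t}e^{c\mu\tau}d\tau$, so that $w'+c\mu w=-1$ and $0\le w\le w(0)$. Write $\langle\cdot\rangle$ for the integral over $S\times\Lambda$ at fixed $(t,x)$, and $\tilde v=v(t,x,\omega',\nu')$. Since $2|v\tilde v|\le v^2+\tilde v^2$ and $\Phi$ is symmetric,
\[
2\langle\sigma vKv\rangle\le\frac{\|\sigma\|_\infty}{s_d}\iint|\Phi|\,(v^2+\tilde v^2)\le2\beta\langle v^2\rangle.
\]
Together with $2vLv\le\eps v^2+(Lv)^2/\eps$ and \eqref{eq:mu}, this gives
\begin{equation}\label{eq:local}
\begin{aligned}
\Big\langle\frac d{dt}(wv^2)\Big\rangle
&=w'\langle v^2\rangle+2cw\big\langle vLv-(k+\sigma)v^2+\sigma vKv\big\rangle\\
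&\le(w'+c\mu w)\langle v^2\rangle+cw\big\langle(Lv)^2/\eps\big\rangle\\
&\le-\langle v^2\rangle+cw(0)\big\langle(Lv)^2/\eps\big\rangle.
\end{aligned}
\end{equation}
Integrate \eqref{eq:local} over $(0,T)\times D$, and compute the left side ray by ray in the coordinates $(t,y)$, $y=x-ct\omega$, which have Jacobian one. As $wv^2\ge0$ at the exit point, each ray contributes at least $-w(0)v^2$, evaluated at its entry point. For entry points on $X_{tb}$ we have $dy=dx$. For entry points on $X_{sb}$ we have $dy=c|\omega\cdot n|\,dt\,ds\le c\,dt\,ds$, where $ds$ is the surface measure of $\partial D$. Hence
\[
-w(0)\big(\|v\|_{tb}^2+c\|v\|_{sb}^2\big)\le-\|v\|_{int}^2+cw(0)\|\eps^{-1/2}Lv\|_{int}^2,
\]
which is \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
(i) By \eqref{eq:res}, the error $v=u^*-u\in\mathcal W$ has traces $\res_{tb}$ and $\res_{sb}$, and $Lv=\res_{int}+\sigma E$. The choice $\eps=1+\sigma$, $\mu=1+2\beta$ satisfies \eqref{eq:mu}, and $(Lv)^2/\eps\le\res_{int}^2+\sigma E^2$ by the Cauchy--Schwarz inequality. Lemma~\ref{lem} gives
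\[
(\er_G)^2\le C_0\big(\|\res_{tb}\|_{tb}^2+c\|\res_{sb}\|_{sb}^2+c\|\res_{int}\|_{int}^2+c\|\sigma\|_\infty\|E\|_{int}^2\big).
\]
Inserting \eqref{eq:KH} and \eqref{eq:G} proves \eqref{eq:main}.

(ii) It remains to compare constants. We have $1+2\beta\le\hat C$ by hypothesis, and $\|\sigma\|_\infty\le s_d\hat C/2$. Since $e^r\le1+re^r$,
\[
C_0\le Te^{c\hat CT}\le C,\qquad
C_0\|\sigma\|_\infty M\le\frac{s_dM}{2cT}\,c\hat CT^2e^{c\hat CT}\le C\,\overline C.
\]
Thus \eqref{eq:main} implies \eqref{eq:MM}.
\end{proof}

\section{The estimate in the steady case}\label{app:B}
Now let $u,u^*,f$ and $u_b$ be independent of time, and let $u\in L^2(D\times S\times\Lambda)$ be a weak solution of
\[
\omega\cdot\nabla_xu+(k+\sigma)u-\sigma Ku=f
\]
with inflow trace $u_b$. Define $\er_G,Q_{int},Q_{sb}$ and $M$ as before with the time variable removed, so that $m_{int}=2d$ and $m_{sb}=2d-1$.

\begin{corollary}
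If $k+\sigma-\beta\ge\kappa$ almost everywhere for a constant $\kappa>0$, then
\begin{equation}\label{eq:steady}
(\er_G)^2\le\frac1\kappa Q_{sb}+\frac2{\kappa^2}\big(Q_{int}+\|\sigma\|_\infty^2MN_S^{-2s}\big).
\end{equation}
\end{corollary}

\begin{proof}
Regard $v=u^*-u$ as constant in $t\in(0,1)$. For every $c>0$ we have $v\in\mathcal W$ and $Lv=\res_{int}+\sigma E$. Apply Lemma~\ref{lem} with $T=1$, $\eps=\kappa$ and $\mu=-\kappa$. Since $\int_0^1e^{-c\kappa t}dt\le1/(c\kappa)$,
\[
(\er_G)^2\le\frac{(\er_G)^2}{c\kappa}+\frac1\kappa\|\res_{sb}\|_{sb}^2+\frac1{\kappa^2}\|\res_{int}+\sigma E\|_{int}^2.
\]
Let $c\to\infty$, and use $(p+q)^2\le2p^2+2q^2$, \eqref{eq:KH} and \eqref{eq:G}.
\end{proof}

For a nonnegative normalized kernel, the condition $k_{min}+\sigma_{min}-(\sigma_{max}+\|\Psi\|_\infty)/s_d\ge\kappa$ of \cite[Lemma B.1]{MM} implies our hypothesis. Then \eqref{eq:steady} is the bound of that lemma, with explicit constants in place of the one given there.

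\section{Examples concerning the hypotheses}\label{app:C}
These examples justify Remark~\ref{rem:print} and are not used in the proofs. They concern \eqref{eq:MM} as an estimate valid for every network, which is how it is derived in \cite{MM}.

Take $T=1$ and $k=0$, and let $\mathcal C=\{(t,x)\in(0,1)\times D:\operatorname{dist}(x,\partial D)>ct\}$. Every ray that meets $\mathcal C$ enters it at $t=0$, so the proof of Lemma~\ref{lem} applies on $\mathcal C$ with no lateral boundary term. Therefore, if the coefficients, the source and the initial datum do not depend on $x$, the solution agrees on $\mathcal C$ with the spatially homogeneous one.

In the first two examples, $c=1$, $u^*=f=u_b=0$ and $|u_0|\le1$. As all the numbers of quadrature points tend to infinity, the right side of \eqref{eq:MM} tends to $C\|u_0\|_{tb}^2\le Cs_d$.
\begin{enumerate}
\item \emph{Sign.} Let $\sigma=1$, $\Phi=s_d^{-1}+(m+1)d\,(\omega\cdot\omega')$ and $u_0=\omega\cdot e$ for a unit vector $e$. Then $\Psi\equiv1$, so $C$ does not depend on $m$. But $u=e^{mt}u_0$ on $\mathcal C$, so \eqref{eq:MM} fails for large $m$.
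\item \emph{Normalization.} Let $\sigma=m$, $\Phi=m+1$ and $u_0=1$. Then $C=e^{O(m)}$, while $u=e^{m^2t}$ on $\mathcal C$. Again \eqref{eq:MM} fails for large $m$.
\item \emph{The constant $\overline C$.} Fix $N_S$, and let $\sigma=1/c$ and $\Phi=1/s_d$. Take $u^*=u_0=u_b=g(\nu)$, where the Gauss rule is not exact for $g$, and $f=\sigma(g-K_Sg)$. All three residuals vanish and $E$ is a nonzero constant. On $\mathcal C$ the error solves $v_t+(1-1/s_d)v=E$, $v(0)=0$, so $\er_G$ is bounded away from zero as $c\to0$, while $C$ stays bounded. If $\overline C$ were independent of $c$ and $\sigma$, the right side of \eqref{eq:MM} would tend to zero as $c\to0$ and $N_{tb}\to\infty$, a contradiction.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AB} P.~Azerad and S.~Brull. In\'egalit\'es de Poincar\'e cin\'etiques. \emph{C. R. Acad. Sci. Paris, Ser. I}, 349:759--763, 2011.
\bibitem{AP} P.~Azerad and J.~Pousin. In\'egalit\'e de Poincar\'e courbe pour le traitement variationnel de l'\'equation de transport. \emph{C. R. Acad. Sci. Paris, S\'er. I}, 322:721--727, 1996.
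\bibitem{BCW} M.~Bai, J.~Chen and K.~Wu. Uniformly accurate structure-preserving neural surrogates for radiative transfer. arXiv:2511.04991.
\bibitem{BSU} J.~Brunken, K.~Smetana and K.~Urban. (Parametrized) first order transport equations: realization of optimally stable Petrov--Galerkin methods. arXiv:1803.06925.
\bibitem{CLM} Z.~Chen, L.~Liu and L.~Mu. Solving the linear transport equation by a deep neural network approach. arXiv:2102.09157.
\bibitem{Dang} H.~Dang, F.~Wang, Y.~Chen, Z.~Liu, D.~Liu and H.~Wu. Randomized neural networks for integro-differential equations with application to neutron transport. arXiv:2604.13830.
\bibitem{DL} R.~Dautray and J.-L.~Lions. \emph{Mathematical Analysis and Numerical Methods for Science and Technology}, vol.~6. Springer, 1993.
\bibitem{DM} T.~De~Ryck and S.~Mishra. Numerical analysis of physics-informed neural networks and related models in physics-informed machine learning. \emph{Acta Numerica}, 33, 2024. arXiv:2402.10926.
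\bibitem{ES} H.~Egger and M.~Schlottbom. An $L^p$ theory for stationary radiative transfer. arXiv:1304.6504.
\bibitem{LWX} Y.~Lu, L.~Wang and W.~Xu. Solving multiscale steady radiative transfer equation using neural networks with uniform stability. arXiv:2110.07037.
\bibitem{MM} S.~Mishra and R.~Molinaro. Physics informed neural networks for simulating radiative transfer. \emph{J. Quant. Spectrosc. Radiat. Transf.}, 270:107705, 2021. Numbering as in arXiv:2009.13291.
\bibitem{N} H.~Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.
\bibitem{PR} T.~Pryer and N.~Rekatsinas. Residual minimisation for transport-based optimal control. arXiv:2610.02499.
\end{thebibliography}

\end{document}
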